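\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Rbar}{\overline{\mathbb{R}}}
\newcommand{\SK}{S_{\operatorname{KKT}}}
\newcommand{\Sl}{S_{\operatorname{loc}}}
\newcommand{\Xl}{X_{\operatorname{loc}}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\begin{document}

\title{\bf Lipschitz-Like Behavior of Local Minimizers and\\
Well-Posedness in Prox-Regular and Composite Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
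\maketitle

\begin{abstract}
\noindent We prove that, for a prox-regular and subdifferentially continuous function on $\R^n$, the Lipschitz-like/Aubin property of the set of all local minimizers under tilt perturbations forces this set to be locally a singleton, and is equivalent to tilt stability. The same conclusion holds if merely some submapping of second-order stationary points has the Aubin property. For finite-dimensional composite problems with $\mathcal C^2$-smooth data, canonical perturbations, and an arbitrary proper lower semicontinuous convex outer function, we obtain two further characterizations. The Aubin property of the locally optimal Karush-Kuhn-Tucker (KKT) pairs is equivalent to strong regularity of the KKT system at a local minimizer. Under the Robinson constraint qualification, the Aubin property of the local minimizers is equivalent to full stability. Cone reducibility, parabolic regularity, definability, nondegeneracy, and isolatedness of the solution are not assumed. The proofs rest on a counting principle for Lipschitzian equations whose solutions can be continued at bounded speed: if they branch anywhere, then they branch at an isolated solution. We do not settle the related conjecture of Drusvyatskiy, Mordukhovich, and Nghia, in which the Aubin property is imposed on all stationary points instead of local minimizers.
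\end{abstract}

\section{Introduction}\label{sec:intro}

The subject of this paper is the stability of local minimizers in the {\em composite optimization} problem
\begin{equation}\label{prob}
\min_{x\in\R^n}\ h(x)+g(F(x)).
\end{equation}
Throughout, $h\colon\R^n\to\R$ and $F\colon\R^n\to\R^m$ are $\mathcal C^2$-smooth, and $g\colon\R^m\to\Rbar:=\R\cup\{\infty\}$ is proper, lower semicontinuous (l.s.c.), and convex. Nothing else is required of $g$. The {\em canonically perturbed} problem is
\begin{equation}\label{pert}
\min_{x\in\R^n}\ \phi(x,b)-\la a,x\ra,\qquad\phi(x,b):=h(x)+g(F(x)+b).
\end{equation}
With the Lagrangian $L(x,u):=h(x)+\la u,F(x)\ra$, its {\em KKT system} reads
\begin{equation}\label{kkt}
\nabla_xL(x,u)=a,\qquad u\in\partial g(F(x)+b),
\end{equation}
and we write $\SK(a,b)$ for the set of pairs $(x,u)$ satisfying \eqref{kkt}.

Two notions of Lipschitzian well-posedness dominate the study of such systems. Robinson's {\em strong regularity} \cite{Robinson} requires a locally unique solution that depends on the parameters in a Lipschitzian way. The {\em Aubin property} \cite{Aubin} requires Lipschitzian dependence but not uniqueness. Dontchev and Rockafellar \cite{DR96} discovered that the two notions agree for nonlinear programs. At local minimizers, this was extended to second-order cone programs in \cite{ChenSOCP}, to semidefinite programs in \cite{ChenSDP}, and by Mordukhovich, Tang, and Wang \cite{MTW} to problems \eqref{prob} with $\mathcal C^2$-cone reducible $g$. Ma and Sun \cite{MaSun} treated $\mathcal C^2$-cone reducible constraints without local optimality, and showed that their equivalence fails for general convex sets.

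A parallel line of research concerns prox-regular and subdifferentially continuous functions $\varphi$. Drusvyatskiy, Mordukhovich, and Nghia \cite[Conjecture~4.7]{DMN} conjectured that the Aubin property of $(\partial\varphi)^{-1}$ at a local minimizer implies local single-valuedness. They proved this when the generalized Hessian is positive-semidefinite. Gfrerer and Outrata \cite{GO} obtained a result of a similar type for \eqref{kkt}, and Ouyang and Milzarek \cite{OM} confirmed the conjecture for definable functions. These results either restrict the structure of the problem or impose a second-order condition that controls all nearby stationary points.

All the works above deal with stationary points. Here we put the same question to the objects that one wants to compute, namely {\em local minimizers}. Define
\[
\Xl(a,b):=\{\mbox{local minimizers of \eqref{pert}}\},\qquad
\Sl(a,b):=\{(x,u)\in\SK(a,b)\mid x\in\Xl(a,b)\}.
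\]
Does the Aubin property of these mappings imply local uniqueness?

For {\em global} minimizers the answer is classical. They depend monotonically on $a$, and a monotone mapping with the Aubin property is locally single-valued; see \cite{Kenderov,DH} and the related results in \cite{KK02,KK13}. This argument does not apply to local minimizers. The graph of $\Xl$ need be neither monotone in $a$ nor closed, and there is no a priori lower bound on the radius on which its points are optimal. Moreover, the Aubin property of $\Xl$ says nothing directly about the remaining stationary points.

We show that the answer is nevertheless positive. The following equivalences are proved.
\begin{itemize}
\item For a prox-regular and subdifferentially continuous function on $\R^n$, the Aubin property of local minimizers under tilts is equivalent to {\em tilt stability}, with the same modulus (Corollary~\ref{cor:tilt}).
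\item For \eqref{pert} under the Robinson constraint qualification, the Aubin property of $\Xl$ is equivalent to {\em full stability} (Theorem~\ref{thm:full}). Multipliers need not be unique. Well-posedness without nondegeneracy is one of the directions proposed in \cite[Section~6]{MTW}.
\item For \eqref{pert} with no constraint qualification assumed, the Aubin property of $\Sl$ is equivalent to {\em strong regularity} at a local minimizer, and to {\em primal-dual full stability} (Theorem~\ref{thm:kkt}).
\end{itemize}
In each case it suffices that {\em some} submapping consisting of second-order stationary points has the Aubin property. Such a submapping is then locally single-valued and contains every nearby stationary point. We have not found these statements in the literature. They do not settle the conjecture of \cite{DMN}, because we do not know whether the Aubin property passes from all stationary points to local minimizers.

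Our method differs from that of \cite{MTW,MaSun}. There, directional differentiability is used to show that solutions are isolated, and degree theory is applied afterwards. For a general convex $g$, directional differentiability of the proximal mapping is not available. We replace it by a counting argument (Proposition~\ref{prop:count}). A generic parameter admits only finitely many nearby solutions, so infinitely many solution branches must eventually merge. Following the mergers leads to a branch point that is an isolated solution. We then show by a variational argument that second-order stationary points cannot branch there (Lemma~\ref{lem:interior}).

The paper is structured as follows. Section~\ref{sec:tools} collects definitions and two auxiliary lemmas. Section~\ref{sec:core} establishes the counting principle and the main result for functions with Lipschitzian gradients. Section~\ref{sec:full} deals with tilt and full stability. Section~\ref{sec:kkt} treats KKT systems and gives examples on the role of the assumptions. Section~\ref{sec:concl} lists open questions.

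We use the notation of \cite{RW}. All norms are Euclidean, $\B(x,r)$ is the closed ball with center $x$ and radius $r$, and $\B:=\B(0,1)$. Lebesgue measure is denoted by $|\cdot|$, and a {\em null set} is a set of measure zero. For symmetric matrices, $A\succeq A'$ means that $A-A'$ is positive-semidefinite. The symbol $\partial$ stands for the limiting subdifferential, and $\mathcal N_C$ for the normal cone to a convex set $C$.

\section{Tools of Variational Analysis}\label{sec:tools}

A multifunction $T\colon\R^s\rightrightarrows\R^n$ has the {\em Aubin property} at $\bar p$ for $\bar x$ with constant $\kappa>0$ if $\bar x\in T(\bar p)$ and there are neighborhoods $\mathcal U$ of $\bar x$ and $\mathcal V$ of $\bar p$ such that
\begin{equation}\label{aubin}
T(p)\cap\mathcal U\subset T(p')+\kappa\|p-p'\|\B\quad\mbox{for all }p,p'\in\mathcal V.
\end{equation}
The graph of $T$ is not assumed to be closed. The property persists at all nearby points of the graph. We write $T\subset T'$ if $T(p)\subset T'(p)$ for all $p$ near the reference parameter.

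Consider any function $\phi\colon\R^n\times\R^m\to\Rbar$ that is l.s.c.\ in $x$, not necessarily of the form \eqref{pert}. Let $\Xl(a,b)$ be the set of local minimizers of $\phi(\cdot,b)-\la a,\cdot\ra$ at which this function is finite, and let
\[
X_1(a,b):=\{x\mid a\in\partial_x\phi(x,b)\}
\]
be the set of its {\em stationary points}. The set $X_2(a,b)$ of {\em second-order stationary points} consists of all $x$ such that $\phi(x,b)<\infty$ and
\begin{equation}\label{sonc}
\liminf_{x'\to x,\ x'\ne x}\frac{\phi(x',b)-\phi(x,b)-\la a,x'-x\ra}{\|x'-x\|^2}\ge0.
\end{equation}
Clearly $\Xl\subset X_2\subset X_1$. Given $\bar x$ and $\delta>0$, denote by $m_\delta(a,b)$ the minimal value of $\phi(\cdot,b)-\la a,\cdot\ra$ on $\B(\bar x,\delta)$, and by $M_\delta(a,b)$ the set where it is attained.

The notions below come from \cite{PR98}, \cite{LPR}, \cite{BR}, and \cite{Robinson}, respectively.

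\begin{definition}\label{def:stab}
{\bf(i)} The point $\bar x$ is a {\sc tilt-stable} local minimizer of $\phi(\cdot,0)$ if, for some $\delta>0$, the mapping $M_\delta(\cdot,0)$ is single-valued and Lipschitz continuous near the origin with $M_\delta(0,0)=\{\bar x\}$.

{\bf(ii)} It is {\sc fully stable} if, for some $\delta>0$, the mapping $M_\delta$ is single-valued and Lipschitz continuous near the origin with $M_\delta(0,0)=\{\bar x\}$, and $m_\delta$ is Lipschitz continuous there.

{\bf(iii)} For problem \eqref{pert}, a pair $(\bar x,\bar u)\in\SK(0,0)$ is {\sc fully stable} if, for some $\delta>0$, the mapping
\[
\widehat M_\delta(a,b):=\{(x,u)\in\SK(a,b)\mid x\in M_\delta(a,b),\ \|u-\bar u\|\le\delta\}
\]
is single-valued and Lipschitz continuous near the origin with $\widehat M_\delta(0,0)=\{(\bar x,\bar u)\}$, and $m_\delta$ is Lipschitz continuous there.

{\bf(iv)} The pair $(\bar x,\bar u)$ is {\sc strongly regular} if $\SK$ has a single-valued Lipschitz continuous localization around the origin for $(\bar x,\bar u)$.
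\end{definition}

For $\mathcal C^2$-smooth data, (iv) is equivalent to Robinson's original formulation via the linearized system; see \cite{DR14}. Our only assumption on a general function $\phi$ is the following.

\medskip
{\bf(P)} There are $\varepsilon,\rho>0$ such that
\begin{equation}\label{P}
\phi(x',b)\ge\phi(x,b)+\la a,x'-x\ra-\frac\rho2\|x'-x\|^2
\end{equation}
whenever $x,x'\in\B(\bar x,\varepsilon)$, $\|a\|\le\varepsilon$, $\|b\|\le\varepsilon$, and $a\in\partial_x\phi(x,b)$.
\medskip

If $\phi$ does not depend on $b$, then (P) follows directly from prox-regularity and subdifferential continuity at $\bar x$ for $0$; see \cite[Definitions~13.27 and 13.28]{RW}. It is verified for problem \eqref{pert} in Lemma~\ref{lem:rcq}.

Our first lemma is the Moreau envelope reduction of Poliquin and Rockafellar \cite{PR96}. We give a proof because we need a neighborhood that does not depend on $b$.

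\begin{lemma}\label{lem:moreau}
Let {\rm(P)} hold. Put $\lambda:=1/(2\rho)$, choose $\sigma>0$ with $10\sigma<\varepsilon$ and $22\rho\sigma\le\varepsilon$, and let $O:=\inte\B(\bar x,\sigma)$. Fix $b$ such that $\|b\|\le\varepsilon$ and $X_1(0,b)\cap O\ne\emptyset$, and define
\[
\Gamma:=\{(x,a)\in\B(\bar x,\varepsilon)\times\varepsilon\B\mid a\in\partial_x\phi(x,b)\},\qquad
f(z):=\min_{x\in\B(\bar x,\varepsilon)}\big\{\phi(x,b)+\rho\|x-z\|^2\big\}.
\]
Then the following assertions hold.

{\bf(i)} Every $z\in O$ has a unique representation $z=P(z)+\lambda G(z)$ with $(P(z),G(z))\in\Gamma$. The mappings $P$ and $G$ are Lipschitz continuous on $O$, with $\|P(z)-\bar x\|\le9\sigma$ and $\|G(z)\|\le20\rho\sigma$.

{\bf(ii)} On $O$ we have $f(z)=\phi(P(z),b)+\frac\lambda2\|G(z)\|^2$ and $\nabla f=G$.

{\bf(iii)} If $P(z)\in X_2(G(z),b)$ and $G$ is differentiable at $z$, then $\nabla G(z)\succeq0$.
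\end{lemma}

\begin{proof}
Take $(x,a),(x',a')\in\Gamma$ and put $z:=x+\lambda a$, $z':=x'+\lambda a'$. Adding two instances of \eqref{P} gives $\la a-a',x-x'\ra\ge-\rho\|x-x'\|^2$. Hence $\la z-z',x-x'\ra\ge\frac12\|x-x'\|^2$, and so
\begin{equation}\label{lipP}
\|x-x'\|\le2\|z-z'\|.
\end{equation}
This proves the uniqueness and Lipschitz continuity in (i).

For existence, pick $x^0\in X_1(0,b)\cap O$ and $z\in O$, and let $x$ attain the minimum defining $f(z)$. Comparing $x$ with $x^0$ and using \eqref{P} at $(x^0,0)$, we get
\[
\|x-z\|^2\le\|x^0-z\|^2+\tfrac12\|x-x^0\|^2.
\]
Expanding the left-hand side around $x^0$ yields $\|x-x^0\|\le4\|z-x^0\|\le8\sigma$. Thus $\|x-\bar x\|\le9\sigma<\varepsilon$, and the vector $a:=2\rho(z-x)$ satisfies $\|a\|\le20\rho\sigma$. Fermat's rule gives $(x,a)\in\Gamma$. This proves (i) and the formula for $f$.

Using $P(z)$ as a competitor in the definition of $f(z')$ gives
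\[
f(z')\le f(z)+\la G(z),z'-z\ra+\rho\|z'-z\|^2.
\]
Exchanging $z$ and $z'$ and using the continuity of $G$, we obtain $\nabla f=G$.

Finally, let $x:=P(z)$, $a:=G(z)$, and $x':=P(z')$. The elementary inequality $\rho\|x'-z'\|^2\ge\la a,z'-x'\ra-\frac\lambda2\|a\|^2$ implies
\[
f(z')-f(z)-\la a,z'-z\ra\ge\phi(x',b)-\phi(x,b)-\la a,x'-x\ra.
\]
By \eqref{sonc} and \eqref{lipP}, the right-hand side is at least $-o(\|z'-z\|^2)$. This proves (iii).
\end{proof}

In the rest of this section and in Section~\ref{sec:core}, $O\subset\R^d$ is an open ball and $G\colon O\to\R^d$ is Lipschitz continuous with constant $\ell>0$. The next definition expresses the Aubin property of a submapping of $G^{-1}$.

\begin{definition}\label{def:cover}
The mapping $G$ is {\sc $\kappa$-covering on} a set $Y\subset O$ if
\[
\B(G(y),r/\kappa)\subset G\big(Y\cap\B(y,r)\big)\quad\mbox{whenever }y\in Y\mbox{ and }\B(y,r)\subset O.
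\]
\end{definition}Assertion (ii) below is the standard path lifting for such mappings; cf.\ \cite[Section~4]{BJLPS}.

\begin{lemma}\label{lem:lift}
Let $G$ be $\kappa$-covering on $Y$, let $K$ be the closure of $Y$ in $O$, and let $x\in K$.

{\bf(i)} If $\B(x,r)\subset O$, then $\inte\B(G(x),r/\kappa)\subset G(Y\cap\B(x,r))$. Moreover, $G$ is $\kappa$-covering on $K$.

{\bf(ii)} If $\|e\|=1$ and $\B(x,\kappa\tau)\subset O$, then there is a $\kappa$-Lipschitzian curve $\gamma\colon[0,\tau]\to K$, called a {\sc lift}, such that $\gamma(0)=x$ and $G(\gamma(t))=G(x)+te$.

{\bf(iii)} If $G$ is differentiable at $x$, then $\nabla G(x)$ is invertible with $\|\nabla G(x)^{-1}\|\le\kappa$. In particular, $x$ is an isolated point of $G^{-1}(G(x))$.
\end{lemma}

\begin{proof}
Let $\|v-G(x)\|<r/\kappa$. For $y\in Y$ close enough to $x$ we have $\B(y,\kappa\|v-G(y)\|)\subset\B(x,r)$, so $v\in G(Y\cap\B(x,r))$. The second claim in (i) follows because $K\cap\B(x,r)$ is compact.

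To prove (ii), fix $k\in\mathbb N$ and put $x_0:=x$. By (i) we can successively choose $x_1,\dots,x_k\in K$ such that $G(x_i)=G(x)+(i\tau/k)e$ and $\|x_i-x_{i-1}\|\le\kappa\tau/k$. The piecewise linear interpolants are $\kappa$-Lipschitzian curves in $\B(x,\kappa\tau)$. By the Arzel\`a--Ascoli theorem, a subsequence converges uniformly as $k\to\infty$, and the limit is a lift.

In (iii), any cluster point $w$ of $(\gamma(t)-x)/t$ as $t\downarrow0$ satisfies $\nabla G(x)w=e$ and $\|w\|\le\kappa$. Since the unit vector $e$ is arbitrary, the claim follows.
\end{proof}

\section{Covering Properties of Lipschitzian Gradient Mappings}\label{sec:core}

Let $K$ be a relatively closed subset of $O$. We call $x\in K$ an {\em isolated solution} if it is an isolated point of $K\cap G^{-1}(G(x))$. We call it a {\em branch point} if there is no neighborhood $\mathcal U$ of $x$ such that $G$ is injective on $K\cap\mathcal U$. The set of branch points is closed in $O$, and a point of $K$ that is not a branch point is an isolated solution.

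We start with the counting principle. It does not require $G$ to be a gradient.

\begin{proposition}\label{prop:count}
Let $G$ be $\kappa$-covering on a relatively closed set $K\subset O$. If $K$ has a branch point, then it has a branch point that is an isolated solution.
\end{proposition}

\begin{proof}
Suppose that the set $B$ of branch points is nonempty and contains no isolated solution. Let $E_0$ be the image under $G$ of the set where $G$ is not differentiable. By Rademacher's theorem and the Lipschitz continuity of $G$, this is a null set. If $w\notin E_0$, then Lemma~\ref{lem:lift}(iii) shows that all points of $K\cap G^{-1}(w)$ are isolated solutions. Consequently $w\notin G(B)$, and every compact subset of $O$ contains only finitely many points of $K\cap G^{-1}(w)$.

Pick $x^*\in B$. Choose $w\notin E_0$ so close to $G(x^*)$ that
\[
D:=\B(x^*,5\kappa\tau^*)\subset O,\quad\mbox{where }\tau^*:=\|w-G(x^*)\|.
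\]
As in the Bishop--Phelps and Ekeland principles, consider the set
\[
C:=\big\{x\in B\ \big|\ \|x-x^*\|\le3\kappa\big(\tau^*-\|w-G(x)\|\big)\big\}.
\]
It is compact and contains $x^*$. Let $x_0$ minimize $\|w-G(\cdot)\|$ over $C$, and denote the minimal value by $\tau$. Since $w\notin G(B)$, we have $0<\tau\le\tau^*$. Put $e:=(w-G(x_0))/\tau$.

The point $x_0$ is not an isolated solution. Hence there are $x_i\in K\cap G^{-1}(G(x_0))$, $i\ge1$, with
\[
\|x_1-x_0\|\le\kappa\tau\quad\mbox{and}\quad0<\|x_{i+1}-x_0\|\le\tfrac12\|x_i-x_0\|.
\]
We have $\B(x_i,\kappa\tau)\subset D$, so Lemma~\ref{lem:lift}(ii) provides lifts $\gamma_i\colon[0,\tau]\to K\cap D$ satisfying
\[
\gamma_i(0)=x_i,\qquad G(\gamma_i(t))=G(x_0)+te.
\]
All of them end in the finite set $K\cap D\cap G^{-1}(w)$. Thus two of them, say $\gamma_i$ and $\gamma_j$ with $i<j$, have the same endpoint.

Let $t\in(0,\tau]$ be the first time at which these two curves agree, and put $z:=\gamma_j(t)$. For $s<t$, the points $\gamma_i(s)$ and $\gamma_j(s)$ are distinct and have the same image. Both tend to $z$ as $s\uparrow t$, so $z\in B$. Furthermore, the spacing of the points $x_i$ gives
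\[
\|x_j-x_0\|\le\|x_i-x_0\|-\|x_j-x_0\|\le\|x_i-x_j\|\le2\kappa t.
\]
It follows that $\|z-x_0\|\le3\kappa t$. Since $\|w-G(z)\|=\tau-t$, we obtain
\[
\|z-x^*\|\le3\kappa t+3\kappa(\tau^*-\tau)=3\kappa\big(\tau^*-\|w-G(z)\|\big).
\]
So $z\in C$ and $\|w-G(z)\|<\tau$, which contradicts the choice of $x_0$.
\end{proof}

For the remainder of this section we impose the following assumption.

\medskip
{\bf(C)} We have $G=\nabla f$ for a function $f\colon O\to\R$, and $G$ is $\kappa$-covering on a nonempty set $Y\subset O$. Moreover, $\nabla G(y)\succeq0$ at every $y\in Y$ where $G$ is differentiable.
\medskip

Let $K$ be the closure of $Y$ in $O$. Second-order conditions are not preserved under limits in general, and $K\setminus Y$ might have positive measure. The next lemma overcomes this difficulty.

\begin{lemma}\label{lem:ae}
Under {\rm(C)}, there is a Borel null set $E\subset\R^d$ such that, at every $x\in K$ with $G(x)\notin E$, the matrix $\nabla G(x)$ exists and satisfies
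\begin{equation}\label{hess}
\kappa^{-1}I\preceq\nabla G(x)\preceq\ell I.
\end{equation}
In addition, \eqref{hess} holds at almost every point of $K$.
\end{lemma}

\begin{proof}
Wherever it exists, $\nabla G$ is symmetric and has norm at most $\ell$. Let $Q$ be the measurable set where it exists and is positive-semidefinite. By (C), the set $Y\setminus Q$ is null, and hence so is its image. For $x\in K$ and small $r>0$, Lemma~\ref{lem:lift}(i) therefore gives
\[
(r/\kappa)^d|\B|\le\big|G(Q\cap\B(x,r))\big|\le\ell^d\,|Q\cap\B(x,r)|.
\]
Thus $Q$ has positive lower density at every point of $K$.

Almost every $x\in K$ is both a point of differentiability of $G$ and a Lebesgue point of $\nabla G$. If $\nabla G(x)$ had a negative eigenvalue at such a point, then $Q$ would have density zero there. Hence $\nabla G(x)\succeq0$, and Lemma~\ref{lem:lift}(iii) yields \eqref{hess}. Take for $E$ a Borel null set containing the image of the remaining points of $K$.
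\end{proof}

We now show that, near an isolated solution, the set $K$ is as large as possible.

\begin{lemma}\label{lem:interior}
Under {\rm(C)}, every isolated solution $x_0\in K$ is an interior point of $K$.
\end{lemma}

\begin{proof}
For $c\in\R^d$ define
\[
\psi_c(x):=\la G(x),x-c\ra-f(x).
\]
Up to an additive constant, this is the Bregman distance between $c$ and $x$. Let $\gamma$ be a Lipschitzian curve with $G(\gamma(t))=G(\gamma(0))+te$. Then $\psi_c\circ\gamma$ is Lipschitz continuous. When it is differentiated, the terms containing $\gamma'$ cancel, so
\begin{equation}\label{dpsi}
\frac d{dt}\psi_c(\gamma(t))=\la e,\gamma(t)-c\ra\quad\mbox{for almost all }t.
\end{equation}

Put $v_0:=G(x_0)$. Choose $r>0$ such that the ball $\B(x_0,(1+\kappa\ell)r)$ lies in $O$ and meets $K\cap G^{-1}(v_0)$ only at $x_0$. We claim that
\begin{equation}\label{psigrowth}
\psi_{x_0}(x)\ge\psi_{x_0}(x_0)+\frac{\|x-x_0\|^2}{2\ell\kappa^2}\quad\mbox{for all }x\in K\mbox{ with }\|x-x_0\|<r.
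\end{equation}
Take such a point $x\ne x_0$ and write $G(x)=v_0+\tau e$, where $\|e\|=1$ and $0<\tau\le\ell r$. Lift the segment from $G(x)$ to $v_0$, starting at $x$. By the choice of $r$, this lift ends at $x_0$. Reversing it gives a $\kappa$-Lipschitzian curve $\gamma\colon[0,\tau]\to K$ with
\[
\gamma(0)=x_0,\qquad\gamma(\tau)=x,\qquad G(\gamma(t))=v_0+te.
\]
In particular, $\|x-x_0\|\le\kappa\tau$.

Call the direction $e$ {\em admissible} if $v_0+te\notin E$ for almost all $t>0$, with $E$ taken from Lemma~\ref{lem:ae}. For an admissible direction, the chain rule and \eqref{hess} give
\[
\la e,\gamma'(t)\ra=\la e,\nabla G(\gamma(t))^{-1}e\ra\ge1/\ell\quad\mbox{for almost all }t.
\]
Hence $\la e,\gamma(t)-x_0\ra\ge t/\ell$. Integrating \eqref{dpsi} yields $\psi_{x_0}(x)-\psi_{x_0}(x_0)\ge\tau^2/(2\ell)$, which proves \eqref{psigrowth} in this case.

Integration in polar coordinates shows that almost every direction is admissible. The admissible rays from $v_0$ thus form a dense subset of $\R^d$. By the covering property, the points of $K$ mapped into these rays are dense in $K$. So \eqref{psigrowth} holds in general by continuity.

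The functions $\psi_c$ converge to $\psi_{x_0}$ uniformly on $\B(x_0,r/2)$ as $c\to x_0$. By \eqref{psigrowth}, for every $c$ close enough to $x_0$, the minimum of $\psi_c$ over the compact set $K\cap\B(x_0,r/2)$ is attained at a point $x$ with $\|x-x_0\|<r/2$. Suppose that $x\ne c$. Then \eqref{dpsi} shows that $\psi_c$ strictly decreases along a short lift starting at $x$ with direction $e=(c-x)/\|c-x\|$. This contradicts minimality. Therefore $c=x\in K$, and so $K$ contains a neighborhood of $x_0$.
\end{proof}

Combining the last lemma with the counting principle gives the main result of this section.

\begin{theorem}\label{thm:core}
Under {\rm(C)}, we have $Y=O$, and $f$ is strongly convex on $O$ with modulus $1/\kappa$:
\begin{equation}\label{sc}
f(z')\ge f(z)+\la G(z),z'-z\ra+\frac1{2\kappa}\|z'-z\|^2\quad\mbox{for all }z,z'\in O.
\end{equation}
\end{theorem}

\begin{proof}
On any open ball contained in $K$, estimate \eqref{hess} holds almost everywhere. Mollification shows that $f$ is strongly convex with modulus $1/\kappa$ on that ball, so $G$ is injective there. Thus no interior point of $K$ is a branch point.

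By Lemma~\ref{lem:interior}, no isolated solution is a branch point. Proposition~\ref{prop:count} now implies that $K$ has no branch points at all. Hence every point of $K$ is an isolated solution, and Lemma~\ref{lem:interior} shows that $K$ is open. Since $K$ is also nonempty and closed in the ball $O$, we have $K=O$. This gives \eqref{sc} and the injectivity of $G$ on $O$.

Finally, for any $x\in O$, Lemma~\ref{lem:lift}(i) provides $y\in Y$ with $G(y)=G(x)$. By injectivity, $x=y\in Y$.
\end{proof}

\section{Characterizations of Tilt Stability and Full Stability}\label{sec:full}

The conclusion of Theorem~\ref{thm:core} holds on the whole ball $O$, not just on a smaller one. This allows us to apply it uniformly with respect to the parameter $b$.

\begin{theorem}\label{thm:param}
Let $\phi\colon\R^n\times\R^m\to\Rbar$ be l.s.c.\ in $x$ and satisfy {\rm(P)}. Suppose that some multifunction $T\subset X_2$ has the Aubin property at the origin for $\bar x$ with constant $\kappa$. Then there are numbers $\delta,\alpha>0$, a neighborhood $\mathcal V$ of the origin, and a $\kappa$-Lipschitzian mapping $\xi\colon\mathcal V\to\inte\B(\bar x,\delta)$ with $\xi(0,0)=\bar x$ such that, for all $p=(a,b)\in\mathcal V$,
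\begin{equation}\label{coincide}
T(p)\cap\B(\bar x,\delta)=X_1(p)\cap\B(\bar x,\delta)=\Xl(p)\cap\B(\bar x,\delta)=M_\delta(p)=\{\xi(p)\}
\end{equation}
and
\begin{equation}\label{ugrowth}
\phi(x',b)\ge\phi(\xi(p),b)+\la a,x'-\xi(p)\ra+\alpha\|x'-\xi(p)\|^2\quad\mbox{for all }x'\in\B(\bar x,\delta).
\end{equation}
\end{theorem}

\begin{proof}
Decrease $\varepsilon$ in (P) so that $T\subset X_2$ on $\varepsilon\B\times\varepsilon\B$, and so that \eqref{aubin} holds for these parameters with $\mathcal U=\B(\bar x,\varepsilon)$. Take $\lambda$, $\sigma$, and $O$ from Lemma~\ref{lem:moreau}. Put $\delta:=\sigma/2$, and let $\mathcal V$ be the open ball around the origin of radius $\min\{\rho\sigma,\delta/(3\kappa)\}$.

Fix $b$ with $(0,b)\in\mathcal V$. By \eqref{aubin} there is $x^0\in T(0,b)$ with $\|x^0-\bar x\|\le\kappa\|b\|<\sigma$. Thus Lemma~\ref{lem:moreau} applies and gives $\Gamma$, $f$, $P$, and $G$ for this $b$. Define
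\[
Y:=\{z\in O\mid P(z)\in T(G(z),b)\}.
\]
Then $x^0\in Y$, and the second-order condition in (C) holds by Lemma~\ref{lem:moreau}(iii).

We check that $G$ is $(\kappa+\lambda)$-covering on $Y$. Let $z\in Y$, $\B(z,r)\subset O$, and $\|a'-G(z)\|\le r/(\kappa+\lambda)$. Since $r<\sigma$, we have $\|a'\|\le20\rho\sigma+2\rho\sigma\le\varepsilon$. Hence \eqref{aubin} gives a point $x'\in T(a',b)$ with
\[
\|x'-P(z)\|\le\kappa\|a'-G(z)\|\le\sigma.
\]
It follows that $\|x'-\bar x\|\le10\sigma$, so $(x',a')\in\Gamma$. The point $z':=x'+\lambda a'$ lies in $\B(z,r)$. By the uniqueness in Lemma~\ref{lem:moreau}(i), we have $P(z')=x'$ and $G(z')=a'$. Thus $z'\in Y$, as required.

Theorem~\ref{thm:core} now shows that $Y=O$ and that $f$ is strongly convex on $O$ with modulus $1/(\kappa+\lambda)$.

Let $p=(a,b)\in\mathcal V$. By \eqref{aubin} there is $\xi(p)\in T(p)$ with $\|\xi(p)-\bar x\|\le\kappa\|p\|<\delta/3$. Because $\lambda\|a\|<\sigma/2$, we have $\B(\bar x,\delta)+\lambda a\subset O$. Every $x\in X_1(p)\cap\B(\bar x,\delta)$ therefore satisfies $G(x+\lambda a)=a$. The injectivity of $G$ gives $x=\xi(p)$.

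Next take $x'\in\B(\bar x,\delta)$, and put $z:=\xi(p)+\lambda a$ and $z':=x'+\lambda a$. Then
\[
f(z')\le\phi(x',b)+\tfrac\lambda2\|a\|^2\quad\mbox{and}\quad f(z)=\phi(\xi(p),b)+\tfrac\lambda2\|a\|^2.
\]
The strong convexity of $f$ yields \eqref{ugrowth} with $\alpha:=1/(2\kappa+2\lambda)$. This also completes the proof of \eqref{coincide}.

Finally, for $p,p'\in\mathcal V$ there is a point of $T(p')$ within distance $\kappa\|p-p'\|<2\delta/3$ of $\xi(p)$. It belongs to $\B(\bar x,\delta)$ and hence equals $\xi(p')$. So $\xi$ is $\kappa$-Lipschitzian.
\end{proof}

When the parameter $b$ is absent, we obtain a characterization of tilt stability.

\begin{corollary}\label{cor:tilt}
Let $\phi\colon\R^n\to\Rbar$ be l.s.c., and let it be prox-regular and subdifferentially continuous at $\bar x$ for $0\in\partial\phi(\bar x)$. For any $\kappa>0$, the following assertions are equivalent.

{\bf(i)} $\Xl$ has the Aubin property at the origin for $\bar x$ with constant $\kappa$.

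{\bf(ii)} $X_2$ has the Aubin property at the origin for $\bar x$ with constant $\kappa$.

{\bf(iii)} Some $T\subset X_2$ has the Aubin property at the origin for $\bar x$ with constant $\kappa$.

{\bf(iv)} $\bar x$ is a tilt-stable local minimizer of $\phi$ with Lipschitz constant $\kappa$.
\end{corollary}

\begin{proof}
Each of (i) and (ii) obviously implies (iii). So does (iv) with $T=M_\delta$, since for small tilts the point $M_\delta(a)$ is interior to $\B(\bar x,\delta)$ and is thus a local minimizer. Conversely, (iii) implies the other three assertions by \eqref{coincide}.
\end{proof}

From now on, $\phi$ is the composite function in \eqref{pert}. The {\em Robinson constraint qualification} at a point $\bar x$ with $F(\bar x)\in\dom g$ can be written in the dual form
\begin{equation}\label{rcq}
\mathcal N_{\dom g}(F(\bar x))\cap\ker\nabla F(\bar x)^T=\{0\}.
\end{equation}
Denote by $\Lambda(x,a,b):=\{u\mid(x,u)\in\SK(a,b)\}$ the set of Lagrange multipliers. For $u\in\Lambda(x,a,b)$, the subgradient inequality for $g$ gives
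\begin{equation}\label{lower}
\phi(x',b')-\phi(x,b)\ge L(x',u)-L(x,u)+\la u,b'-b\ra\quad\mbox{for all }x',b'.
\end{equation}
In particular, the existence of a multiplier implies $x\in X_1(a,b)$. The next lemma records standard consequences of \eqref{rcq}; cf.\ \cite[Section~2]{LPR}.

\begin{lemma}\label{lem:rcq}
Let \eqref{rcq} hold. Then, for $(x,a,b)$ near $(\bar x,0,0)$, the sets $\Lambda(x,a,b)$ are uniformly bounded, and they are nonempty whenever $x\in X_1(a,b)$. Moreover, $\phi$ satisfies {\rm(P)}.
\end{lemma}

\begin{proof}
Suppose that $u_k\in\Lambda(x_k,a_k,b_k)$, where $(x_k,a_k,b_k)\to(\bar x,0,0)$ and $\|u_k\|\to\infty$. We may assume that $u_k/\|u_k\|\to\zeta$. The first relation in \eqref{kkt} gives $\nabla F(\bar x)^T\zeta=0$. Put $y_k:=F(x_k)+b_k$. For every $y\in\dom g$ we have $\la u_k,y-y_k\ra\le g(y)-g(y_k)$, and the right-hand side is bounded above. Dividing by $\|u_k\|$ shows that $\zeta\in\mathcal N_{\dom g}(F(\bar x))$. This contradicts \eqref{rcq}.

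By passing to limits of unit normals, we see that \eqref{rcq} persists with $F(x)+b\in\dom g$ and $\nabla F(x)$ in place of $F(\bar x)$ and $\nabla F(\bar x)$, for $(x,b)$ near $(\bar x,0)$. The chain rule \cite[Theorem~10.6]{RW} then gives
\[
\partial_x\phi(x,b)=\nabla h(x)+\nabla F(x)^T\partial g(F(x)+b),
\]
which proves the existence of multipliers. Finally, (P) follows from \eqref{lower} with $b'=b$, since $\nabla_xL(x,u)=a$ and $\nabla^2_{xx}L$ is bounded on bounded sets.
\end{proof}

We can now characterize full stability without any nondegeneracy condition.

\begin{theorem}\label{thm:full}
Consider problem \eqref{pert} with an arbitrary proper l.s.c.\ convex function $g$, and let \eqref{rcq} hold at $\bar x$. The following assertions are equivalent.

{\bf(i)} $\Xl$ has the Aubin property at the origin for $\bar x$.

{\bf(ii)} $X_2$ has the Aubin property at the origin for $\bar x$.

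{\bf(iii)} Some $T\subset X_2$ has the Aubin property at the origin for $\bar x$.

{\bf(iv)} $\bar x$ is a fully stable local minimizer of \eqref{prob}.
\end{theorem}

\begin{proof}
As in Corollary~\ref{cor:tilt}, each of (i), (ii), and (iv) implies (iii). Assume (iii). By Lemma~\ref{lem:rcq}, Theorem~\ref{thm:param} applies. It gives (i), (ii), and the required properties of $M_\delta$.

It remains to consider $m_\delta(p)=\phi(\xi(p),b)-\la a,\xi(p)\ra$. Apply \eqref{lower} with $x=\xi(p)$, $x'=\xi(p')$, and $u\in\Lambda(\xi(p),p)$. Since the multipliers are uniformly bounded and $\xi$ is Lipschitz continuous, there is a constant $c$ such that
\[
m_\delta(p')-m_\delta(p)\ge-c\|p'-p\|\quad\mbox{for all small }p,p'.
\]
Exchanging $p$ and $p'$ completes the proof of (iv).
\end{proof}

\section{Characterizations of Strong Regularity for KKT Systems}\label{sec:kkt}

To pass from primal to primal-dual solutions, we first show that the Aubin property of a submapping of $\SK$ excludes all other multipliers. The argument is of Kenderov's type \cite{Kenderov}. For the full mapping $\SK$ in cone constrained optimization, see \cite{KK13}.

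\begin{lemma}\label{lem:mult}
Let $T\subset\SK$ have the Aubin property at $(a,b)$ for $(x,u)$. Then $\Lambda(x,a,b)=\{u\}$, and the Robinson constraint qualification holds at $x$ for the mapping $F+b$.
\end{lemma}

\begin{proof}
Take $\hat u\in\Lambda(x,a,b)$ and put $w:=\hat u-u$, so that $\nabla F(x)^Tw=0$. For small $t>0$ there are pairs $(x_t,u_t)\in T(a,b+tw)$ at distance $O(t)$ from $(x,u)$. The monotonicity of $\partial g$ gives
\begin{align*}
0&\le\la u_t-\hat u,\,F(x_t)-F(x)+tw\ra\\
&=-\la w,\nabla F(x)(x_t-x)+tw\ra+O(t^2)=-t\|w\|^2+O(t^2).
\end{align*}
Hence $w=0$. If $\zeta\in\mathcal N_{\dom g}(F(x)+b)$ and $\nabla F(x)^T\zeta=0$, then $u+\zeta\in\Lambda(x,a,b)$, and so $\zeta=0$.
\end{proof}

Let $S_2(a,b):=\{(x,u)\in\SK(a,b)\mid x\in X_2(a,b)\}$, so that $\Sl\subset S_2\subset\SK$. No constraint qualification is assumed in the next theorem.

\begin{theorem}\label{thm:kkt}
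Consider problem \eqref{pert} with an arbitrary proper l.s.c.\ convex function $g$, and let $(\bar x,\bar u)\in\SK(0,0)$. The following assertions are equivalent.

{\bf(i)} $\Sl$ has the Aubin property at the origin for $(\bar x,\bar u)$.

{\bf(ii)} $S_2$ has the Aubin property at the origin for $(\bar x,\bar u)$.

{\bf(iii)} Some $T\subset S_2$ has the Aubin property at the origin for $(\bar x,\bar u)$.

{\bf(iv)} $\bar x$ is a local minimizer of \eqref{prob}, and $(\bar x,\bar u)$ is strongly regular.

{\bf(v)} The pair $(\bar x,\bar u)$ is fully stable.
\end{theorem}

\begin{proof}
Each of (i), (ii), and (v) implies (iii); in the last case take $T=\widehat M_\delta$.

Assume either (iii) or (iv). In both cases some submapping of $\SK$ has the Aubin property at the origin for $(\bar x,\bar u)$. Lemma~\ref{lem:mult} gives $\Lambda(\bar x,0,0)=\{\bar u\}$ and \eqref{rcq}. Nearby multipliers are bounded by Lemma~\ref{lem:rcq}, and the graph of $\partial g$ is closed. Therefore
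\begin{equation}\label{uconv}
\big[(x_k,p_k)\to(\bar x,0),\ u_k\in\Lambda(x_k,p_k)\big]\ \Longrightarrow\ u_k\to\bar u.
\end{equation}

We show that (iii) implies all the other assertions. Consider the projection
\[
T_0(p):=\{x\mid(x,u)\in T(p)\mbox{ for some }u\}\subset X_2(p).
\]
By \eqref{uconv}, if $(x,p)$ is close to $(\bar x,0)$, then the corresponding $u$ is close to $\bar u$. Hence $T_0$ inherits the Aubin property from $T$. Theorem~\ref{thm:param} applied to $T_0$ provides $\delta$ and $\xi$, and the proof of Theorem~\ref{thm:full} shows that $m_\delta$ is Lipschitz continuous near the origin.

For small $p$, the set $T(p)$ contains a pair $s(p)$ at distance $O(\|p\|)$ from $(\bar x,\bar u)$. By \eqref{coincide}, every pair in $\SK(p)\cap(\B(\bar x,\delta)\times\R^m)$ has first component $\xi(p)$. Since $T$ has the Aubin property at $p$ for $s(p)$, Lemma~\ref{lem:mult} shows that $\xi(p)$ has only one multiplier. Consequently,
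\[
\SK(p)\cap\big(\B(\bar x,\delta)\times\R^m\big)=\{s(p)\}\subset T(p)\cap\Sl(p)\quad\mbox{for all small }p.
\]
The Aubin property of $T$ makes $s$ Lipschitz continuous near the origin. By \eqref{coincide}, we also have $\widehat M_\delta(p)=\{s(p)\}$ there. This proves (i), (ii), (iv), and (v).

It remains to verify (iv)$\Rightarrow$(iii), which is a standard argument. Let $p\mapsto(x(p),u(p))$ be the Lipschitzian localization of $\SK$. By Lemma~\ref{lem:rcq} and \eqref{uconv}, there is $\delta>0$ such that
\begin{equation}\label{only}
X_1(p)\cap\B(\bar x,\delta)\subset\{x(p)\}\quad\mbox{for all small }p.
\end{equation}
Decrease $\delta$ so that $\bar x$ minimizes $\phi(\cdot,0)$ on $\B(\bar x,2\delta)$. All points of $M_\delta(0,0)$ are then stationary, and \eqref{only} gives $M_\delta(0,0)=\{\bar x\}$.

Inequality \eqref{lower} at $(x(p),u(p))$ with $(x',b')=(\bar x,0)$ shows that $\limsup_{p\to0}m_\delta(p)\le\phi(\bar x,0)$. Since $\phi$ is l.s.c., the nonempty sets $M_\delta(p)$ shrink to $\bar x$ as $p\to0$. For small $p$ they therefore consist of local minimizers, and \eqref{only} yields $M_\delta(p)=\{x(p)\}$. So the localization of $\SK$ is a submapping of $\Sl$, which proves (iii).
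\end{proof}

The counting principle also gives information about $\SK$ itself, without any optimality assumption. If the Aubin property holds but strong regularity fails, then the failure can always be detected at an isolated KKT pair.

\begin{proposition}\label{prop:reduce}
Let $\SK$ have the Aubin property at the origin for $(\bar x,\bar u)$, and suppose that $(\bar x,\bar u)$ is not strongly regular. Then there are $p_k\to0$ and $(x_k,u_k)\to(\bar x,\bar u)$ such that $(x_k,u_k)$ is an isolated point of $\SK(p_k)$, while $\SK$ has no single-valued localization around $p_k$ for $(x_k,u_k)$.
\end{proposition}

\begin{proof}
Let $\operatorname{Prox}_g$ be the proximal mapping of $g$, and put $U(y):=y-\operatorname{Prox}_g(y)$. The mapping
\[
G(x,y):=\big(\nabla_xL(x,U(y)),\ \operatorname{Prox}_g(y)-F(x)\big)
\]
is locally Lipschitzian. The assignment $(x,y)\mapsto(G(x,y),x,U(y))$ is a bijection of $\R^{n+m}$ onto the graph of $\SK$. Its inverse is $(a,b,x,u)\mapsto(x,F(x)+b+u)$, and both mappings are locally Lipschitzian.

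Thus the Aubin property gives a constant $\kappa$ such that $G$ is $\kappa$-covering on $K=O$ for every sufficiently small open ball $O$ centered at $(\bar x,F(\bar x)+\bar u)$. The center is a branch point, since the Aubin property together with local uniqueness would give strong regularity. It remains to apply Proposition~\ref{prop:count} to a sequence of shrinking balls.
\end{proof}

We close with three examples. The first two show that neither prox-regularity nor second-order stationarity can be dropped from Corollary~\ref{cor:tilt}.

\begin{example}\label{ex:prox}
{\rm Let $C:=\{0\}\cup\{1/k\mid k\in\mathbb N\}$ and $\phi(x):=\operatorname{dist}(x,C)$ on $\R$. For $|a|<1$ we have $C\setminus\{0\}\subset\Xl(a)\subset C$, and $0\in\Xl(0)$. Hence $\Xl$ has the Aubin property at $0$ for $0$ with every positive constant. However, the origin is not even a strict local minimizer of this Lipschitzian function.}
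\end{example}

\begin{example}\label{ex:saddle}
{\rm Examples of the following kind are well known; cf.\ \cite{KK02,MaSun}. In polar coordinates on $\R^2$, let $\phi:=r^2\cos3\theta$. In complex notation,
\[
\nabla\phi=\tfrac52re^{-2i\theta}-\tfrac12re^{4i\theta}.
\]
This mapping is Lipschitzian and positively homogeneous, with winding number $-2$. Away from the origin its Jacobian determinant is $-14\cos^23\theta-9\sin^23\theta\le-9$. It is therefore a two-sheeted covering of the punctured plane with bounded inverse Jacobians, and segments lift with bounded speed. So $X_1$ has the Aubin property at $0$ for $0$, but it is two-valued at every $a\ne0$.}
\end{example}

The last example shows that, for general $g$, the list in Theorem~\ref{thm:kkt} cannot be extended by tilt stability combined with the {\em second-order qualification condition}
\begin{equation}\label{soqc}
\ker\nabla F(\bar x)^T\cap D^*(\partial g)(F(\bar x),\bar u)(0)=\{0\},
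\end{equation}
where $D^*$ denotes the limiting coderivative.

\begin{example}\label{ex:soqc}
{\rm Let $n=1$, $m=2$, $h:=0$, $F(x):=(x,0)$, $(\bar x,\bar u):=(0,0)$, and
\[
g(y):=\tfrac12\max\{y_1-y_2,0\}^2+\tfrac12\max\{-y_1-y_2,0\}^2.
\]
Since $\nabla g$ is Lipschitzian, \eqref{soqc} holds. Since $\phi(x,0)=x^2/2$, the origin is tilt-stable. On the other hand, for $b=(0,\beta)$ with $\beta>0$ we have
\[
X_1(0,b)=[-\beta,\beta]\quad\mbox{and}\quad X_1(a,b)=\{\beta+a\}\ \mbox{ for }a>0.
\]
The problem is convex, so $\SK=\Sl$, and this mapping fails the Aubin property. The function $g$ is convex and piecewise linear-quadratic, hence parabolically regular and parabolically epi-differentiable. Thus implication (iv)$\Rightarrow$(i) of \cite[Theorem~5.1]{MTW} needs a further hypothesis, such as the cone reducibility imposed in the last part of that theorem or the chain rule assumed in \cite{GO}.}
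\end{example}

\section{Concluding Remarks and Open Questions}\label{sec:concl}

Tilt stability, full stability, and strong regularity at a local minimizer all include local uniqueness in their definitions. In the settings of Corollary~\ref{cor:tilt} and Theorems~\ref{thm:full} and~\ref{thm:kkt}, this requirement is redundant: each notion is exactly the Aubin property of the corresponding mapping of local solutions. As a result, the pointbased second-order criteria of \cite{PR98,LPR} become exact criteria for the Aubin property of $\Xl$. This is so even though the graph of $\Xl$ need not be closed in general, as the coderivative criterion would require.

The main remaining question is the conjecture of \cite{DMN} for general prox-regular functions. By Corollary~\ref{cor:tilt}, it would suffice to extract from a Lipschitz-like stationary point mapping a Lipschitz-like submapping of second-order stationary points passing through the reference minimizer. We also do not know whether the Lipschitzian rate in our results can be weakened to a H\"olderian one, or whether they extend to Hilbert spaces. The proof of Proposition~\ref{prop:count} uses both the bounded speed of lifts and the finiteness of generic solution sets.

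\end{document}
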